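# HOW CONSISTENCY CAN FORCE YOU TO PLAY FAVORITES AMONG QUESTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kelly showed, for a broad class of questions, that keeping to the simplest answer minimizes retractions on the way to the truth. But the simplest answers to different questions can be jointly refuted while each remains simplest. I determine how the worst-case cost of staying consistent, for deterministic methods and at most countably many questions, depends on which sets of questions can conflict. Retractions on question $i$ can be held asymptotically to $1/x_i$ times its stand-alone cost $r$ exactly when the $x_i$ sum to at most one on every such set. A bound common to all questions exists exactly when the number of questions with which each can conflict is uniformly bounded. If any $d\ge2$ questions can conflict, and larger conflicts reduce to these, then for $a>d$ the bounds $ar+b_i$ are attainable just when the $b_i$ are, up to an additive constant, at least the code lengths of a prior distribution over the questions. At $a=d$, the least common offset for $n$ questions jumps from logarithmic to exponential in $n$, and is $\Theta(3^n)$ when $d=2$.

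## 1 THE CONSISTENCY PUZZLE

A scientist works on many questions at once. Can she follow Ockham's razor on all of them without contradicting herself?

Kelly [7] proves, under certain restrictions, that a convergent method minimizes timed retractions just when it gives only the uniquely simplest answer and is *stalwart*, keeping that answer as long as it remains uniquely simplest. No prior probabilities are used. But simplicity is defined from the structure of the question asked, so each question issues its own instructions, and nothing ensures that they can be obeyed together. Related results on mind changes [12], random methods [9] and the topology of simplicity [8] likewise assess one question at a time.

One response is to merge the questions into one. But the resulting guarantee concerns only the merged question. It allows every surprise in one field to unsettle every other field, however simple the truth there may be. Moreover, infinitely many solvable questions can merge into an unsolvable one.

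A second response is to tolerate inconsistency, as the paradox of the preface invites one to do [13]. But the inconsistency at issue can involve just two answers, whose conjunction the data have refuted outright.

A third is to give up the least entrenched belief [6]. That leaves open how entrenchment should be assigned and revised if the aim is to find the truth with few retractions.

So what determines the cost of consistency, and can the cost be shared evenly? I know of no published answer. It is shown below that, in the worst case, the answer lies in the pattern of possible conflicts. If conflicts are small, the factor by which retractions must grow is small too, however many questions there are. But if questions can conflict with unboundedly many others, even two at a time, no bound treats them all alike.

## 2 ILLUSTRATION: TWO COLORS AND A RUMBLE

Kelly considers a device that emits finitely many white and black marbles, and that may rumble to announce a marble of unspecified color [7, §6]. He asks for the pair of totals. Ask instead two questions: how many white marbles, and how many black?

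For the white question a rumble is no anomaly, since the announced marble may be black. The current white count remains uniquely simplest. The same holds for black. Each question is solved efficiently by reporting the current count, which costs one retraction per marble of that color.

Now let nature wait until you answer "none" to both questions, as you must if you converge to the truth. Then the device rumbles. If you are consistent, you retract one answer, say the one about white. Nature emits a black marble and nothing more. You have retracted on the white question in a world without white marbles, although counting never retracts in such worlds. So:

**Proposition 1 (efficiency can imply inconsistency)** *In the two-color problem with rumbles, no jointly consistent pair of solutions is efficient for both questions.*

## 3 REPEATING THE TRICK

In that episode both questions suffered a retraction, but only one marble appeared. By repeating it, nature can double the cost of at least one question.

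With more colors, nature can do something else. Suppose that there are $2^k$ colors, and that a rumble can announce a marble of one of any two specified colors. Nature runs a knockout tournament in which the color that receives no marble advances. The winner never receives a marble, yet you give up the true answer about it $k$ times.

So there are two costs: a factor that multiplies the unavoidable retractions, and an offset that is paid even in the simplest worlds. The method below controls both. Each question has a capacity for absorbing blame. When answers clash, all are charged equally until one is exhausted, and that answer is suspended. Capacities are revised once the clashes have been resolved.

The tools have precedents. The charging rule is Bar-Yehuda and Even's rule for weighted covering [2]. Controlling a vector of costs by choosing weights goes back to Blackwell [3]. The multiplicative revisions come from prediction with expert advice [11, 5, 10]. The bounded offset for finitely many questions is akin to the perceptron boundedness theorem [4], although a direct argument with an explicit constant is given here. The lower bounds in propositions 4 and 5 adapt ideas from Spencer's tenure game [14] and Bárány's balancing games [1], respectively. All proofs are self-contained.

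## 4 AGENDAS AND BUDGETS DEFINED

As in [7], $K$ is a set of infinite input sequences, called *worlds*, and a question is a partition of $K$ into *answers*. A strategy maps finite input sequences to answers or to "?". Strategies are deterministic and need not be computable. A *solution* converges to the true answer in every world. A strategy *retracts* when it fails to repeat an answer given at the preceding stage. Only input sequences compatible with $K$ are considered.

An *agenda* is a family of solvable questions on the same $K$, indexed by $I=\{1,\dots,n\}$ or $I=\{1,2,\dots\}$. Finitely many answers *clash* at $e$ if no world extending $e$ satisfies them all. A *joint solution* $\tau$ consists of a solution $\tau_i$ for each question. It is *consistent* if, for each $e$, no finite set of its answers at $e$ clashes at $e$.

A *conflict family* $H$ is a collection of non-empty finite subsets of $I$ that contains the singletons and is closed under non-empty subsets. An agenda *has conflicts in $H$* if, whenever answers $A_i$ $(i\in J)$ clash at $e$, there is $S\subseteq J$ in $H$ such that the answers $A_i$ $(i\in S)$ already clash at $e$. Distinct questions $i,j$ are *neighbors* if $\{i,j\}\in H$. Let $H_d$ consist of all non-empty sets of at most $d$ questions.

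Each $H$ has a *marble agenda*. Its inputs are a blank and the members of $H$. Input $\{i\}$ is a marble of color $i$, and a larger set $S$ is a rumble. A world has finitely many non-blank inputs, and each rumble $S$ is eventually followed by a marble with color in $S$. Until then, the rumble is *pending*. Question $i$ asks for the number of marbles of color $i$.

This agenda has conflicts in $H$. Answers for the colors in $J$ clash if one falls below the current count, or if they equal the current counts throughout some pending $S\subseteq J$. Otherwise nature can satisfy them all, by supplying the missing marbles and settling the remaining rumbles with colors outside $J$. Taken alone, each question has the forcible patterns of Kelly's counting problem, since nature can settle every rumble with other colors.

For any agenda, fix *reference solutions* $\sigma_i$, which need not be jointly consistent. They represent what you would do about each question in isolation. Let $R_i(w)$ and $M_i(w)$ be the numbers of retractions of $\sigma_i$ and $\tau_i$ in world $w$. In a marble agenda the reference solutions always report the current counts, so $R_i(w)$ is the number of marbles of color $i$, which is Kelly's anomaly complexity for question $i$.

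Say that $\tau$ *censors* the reference solutions if $\tau_i(e)$ is always $\sigma_i(e)$ or "?". Censoring preserves Ockham's razor, though not stalwartness.

A *budget* is a family of non-decreasing, real-valued functions $f_i$ on the natural numbers. A joint solution *meets* it if $M_i(w)\le f_i(R_i(w))$ for all $i$ and $w$. Finally:

1. $H$ *guarantees* a budget if every agenda with conflicts in $H$, with any reference solutions, has a consistent joint solution that censors them and meets the budget;
2. $H$ *permits* a budget if its marble agenda has some consistent joint solution, Ockham or not, that meets the budget.

Whatever is guaranteed is permitted. The positive results concern guarantees and the negative results concern permission.

## 5 THE MAIN RESULTS

The proofs are in the appendix. The first result says that questions that can conflict must share one unit of efficiency, and that in the long run there is no other constraint.

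**Proposition 2 (efficiency is shared within conflicts)** *Let $0<x_i\le1$ for each $i$. The following are equivalent:*

1. *$\sum_{i\in S}x_i\le1$ for each $S\in H$;*
2. *$H$ guarantees a budget with $f_i(r)=r/x_i+o(r)$ for each $i$;*
3. *$H$ permits such a budget.*

*If there are just $n$ questions and (1) holds, then $H$ guarantees the budget $r/x_i+3^{n-1}$.*

Thus pairwise conflicts cost an asymptotic factor of two, even for infinitely many questions. But the $o(r)$ term may depend on the question. Call a budget *impartial* if all the $f_i$ are the same function, however rapidly it grows.

**Proposition 3 (impartiality requires few neighbors)** *The following are equivalent:*

1. *there is a finite $\Delta$ such that each question has at most $\Delta$ neighbors;*
2. *$H$ guarantees an impartial budget;*
3. *$H$ permits an impartial budget.*

When any $d$ questions can conflict, the necessary partiality takes a familiar form. For $a>d\ge2$, let $\theta$ be the unique root in $(0,1)$ of

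$$\theta^a=d\theta-(d-1).$$

There is exactly one, since $t^a-dt+d-1$ is strictly convex, is positive at $0$, and vanishes with positive slope at $1$.

**Proposition 4 (linear budgets come from priors)** *Let $a>d\ge2$.*

1. *If $\sum_i\theta^{b_i}\le1$, then $H_d$ guarantees the budget $ar+b_i$.*
2. *If $H_d$ permits the budget $ar+b_i$, then $\sum_i\theta^{b_i}\le\Lambda$, where $\Lambda$ is finite and depends only on $a$ and $d$.*

So each strictly positive probability distribution $p$ over the questions yields a consistent method with

$$M_i\le aR_i+\log_{1/\theta}(1/p_i).$$

Conversely, take any permitted budget of slope $a$, and let $p_i$ be proportional to $\theta^{b_i}$. The method based on $p$ meets that budget to within $\log_{1/\theta}\Lambda$ retractions, regardless of the number of questions.

At the least possible slope, the offsets behave quite differently.

**Proposition 5 (the least slope has an exponential price)** *Let $n\ge d\ge2$, and let there be at least $n$ questions. If $H_d$ permits the budget $dr+b_i$, then*

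$$b_1+\dots+b_d\ge2^{n-d}.$$

*If $d=2$, then $b_1+b_2\ge3^{n-2}$. Hence, for infinitely many questions, $H_d$ permits no budget $dr+b_i$, whatever the offsets.*

So the $o(r)$ term in proposition 2 cannot in general be replaced by a constant, even one depending on $i$. Nor can the base 3 in that proposition be lowered. Together, the results give a trichotomy.

**Corollary 6** *Let there be $n$ questions, where $n\ge d\ge2$, and let $a\ge0$. Let $b^*$ be the infimum of those $b$ for which $H_d$ guarantees the impartial budget $ar+b$.*

1. *If $a<d$, there is no such $b$.*
2. *If $a=d$, then $2^{n-d}/d\le b^*\le3^{n-1}$. For $d=2$, also $b^*\ge3^{n-2}/2$.*
3. *If $a>d$, then $\log_{1/\theta}(n/\Lambda)\le b^*\le\log_{1/\theta}n$.*

*The same holds with "permits" in place of "guarantees".*

For $d=2$ and $a=3$, the base $1/\theta$ is the golden ratio. Thirty questions with pairwise conflicts can therefore always be answered consistently with at most $3R_i+7$ retractions each. Lowering the factor from three to two requires, in the marble agenda, a common offset greater than $10^{13}$.

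## 6 CONCLUSION AND PROSPECTS

The two parts of Kelly's advice fare differently when several questions are pursued together. Ockham's razor survives: every positive result above is obtained by censoring, and every negative result applies to violators of the razor as well. Stalwartness must sometimes be given up, and then one must decide which question bears the loss.

When any $d$ questions can conflict, every permitted budget of common slope above $d$ is matched, up to a constant, by one derived from a prior. This does not make Kelly's argument circular, since the prior weights questions and says nothing about which answers are probable. But for infinitely many questions it cannot be uniform, even when the agenda is perfectly symmetrical.

Several matters remain. (1) For $d>2$, the base of the exponential in corollary 6 is located only between 2 and 3. (2) Proposition 3 does not determine the best slope of an impartial linear budget. (3) The lower bounds concern marble agendas, and a particular agenda with the same conflicts may be cheaper. (4) Random strategies, deductive closure, and assessment after inquiry has begun have not been treated.

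## 7 APPENDIX

**Phases.** The positive results use one construction. Let $I_t=\{i\in I:i\le t\}$. Phase $0$ starts at the empty sequence. Phase $t+1$ starts at the first stage after the start of phase $t$ at which all $\sigma_i$ with $i\in I_{t+1}$ give answers and these answers do not clash.

At the start of phase $t$, exactly the questions in $I_t$ are *held*. Let $A_i$ be the answer then given by $\sigma_i$. At each later stage before the next phase starts:

1. *release* each held $i$ for which $\sigma_i$ no longer gives $A_i$;
2. while the held answers clash, choose a set $S\in H$ of held questions whose answers clash, and *drop* one member of $S$.

Released and dropped questions are not held again in that phase. After these steps, $\tau_i$ outputs $A_i$ if $i$ is held and "?" otherwise. Only the rule for dropping remains to be specified.

The *span* of a phase consists of the stages after its start, up to and including the start of the next phase. Let $C$ be the set of $i\in I_t$ such that $\sigma_i$ retracts in the span, and let $D$ be the set of questions dropped. Among the phases completed so far, let $N_i$ count those with $i\in C\cup D$, and let $G_i$ count those with $i\in C$. Then $G_i\le R_i$. By lemma 7, it suffices in each positive result to show that always $N_i\le f_i(R_i)$.

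**Charges.** The *charging rule* begins each phase with capacities $c_i\ge0$ and zero charges. When $S$ is chosen, it raises the charges of all members of $S$ by the same amount, the greatest that their capacities allow. It then drops one member whose charge equals its capacity. Given numbers $x_i\in(0,1]$, the *outcome* of the phase is the vector $v$ with

$$v_i=\begin{cases}x_i-1&\text{if } i\in C,\\ x_i&\text{if } i\in D\setminus C,\\ 0&\text{otherwise.}\end{cases}$$

The $i$th coordinates of the outcomes so far sum to $x_iN_i-G_i$.

**Rounds.** The negative results use the *rounds* of lemma 9. A round has several disjoint sets of colors as its *parts*. Every color in them suffers a retraction, but only one part receives marbles, one of each of its colors. Nature does not control which part that is. For a budget $ar+b_i$, the *slack* of color $i$ after a sequence of rounds is

$$s_i=b_i+a\cdot(\text{marbles of color }i)-(\text{rounds in which }i\text{ took part}).$$

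If $\tau$ meets the budget, all slacks remain non-negative (by lemma 9).

**Proof of proposition 2.** Assume (1), and use the charging rule. For each question $i$ and each $k\ge1$, keep an account $u_{ik}$, initially $2^{-i-k}$. At the start of each phase set $c_i=\sum_k2^{-k}u_{ik}$. At its end, multiply $u_{ik}$ by $1+2^{-k}v_i$, which is at least $1/2$.

The sum of all accounts changes by $\sum_ic_iv_i\le0$ (by lemma 8), so no account ever exceeds $1$. Take logarithms, and use $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Since $|v_i|\le1$, and $v_i=0$ outside $C\cup D$,

$$2^{-k}(x_iN_i-G_i)-2^{-2k}N_i\le i+k.$$

Hence $N_i\le f_i(R_i)$, where

$$f_i(r)=\inf_{k:\,2^{-k}<x_i}\frac{r+2^k(i+k)}{x_i-2^{-k}}=\frac r{x_i}+o(r).$$

This proves (2), which implies (3).

Assume (3), and let $S\in H$ and $\varepsilon>0$. There is a constant $c$ such that $x_if_i(r)\le(1+\varepsilon)r+c$ for all $r$ and all $i\in S$. Play $T$ rounds whose parts are the singletons of $S$. In the resulting world, $M_i\ge T$ for each $i\in S$, and $\sum_{i\in S}R_i=T$ (by lemma 9). So

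$$T\sum_{i\in S}x_i\le(1+\varepsilon)T+c|S|.$$

Letting $T\to\infty$ and then $\varepsilon\to0$ gives (1).

Finally, assume (1) with $n$ questions. Let $V$ be the finite set of vectors with $v_i\in\{0,x_i,x_i-1\}$ for each $i$. Keep a ledger $\lambda:V\to[0,1]$, initially zero, with these properties at the start of each phase:

(a) the sum of the outcomes so far is at most $\sum_v\lambda(v)v$ in every coordinate;

(b) no non-zero $\mu\ge0$ supported within the support of $\lambda$ has $\sum_v\mu(v)v\le0$ in every coordinate.

By (b), the convex hull of the support is disjoint from the non-positive orthant. Strict separation gives a vector $c\ge0$ with $c\cdot v>0$ for every $v$ in the support. (If the support is empty, take $c=0$.) Use $c$ as the capacities.

The outcome $v$ of the phase has $c\cdot v\le0$ (by lemma 8), so $\lambda(v)=0$. Set $\lambda(v)=1$, which restores (a). If some $\mu$ now violates (b), subtract from $\lambda$ the largest multiple of $\mu$ that leaves it non-negative. That preserves (a) and shrinks the support, so finitely many such steps restore (b).

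At most $3^{n-1}$ members of $V$ have positive $i$th coordinate, and that coordinate is $x_i$. So (a) yields $x_iN_i-G_i\le3^{n-1}x_i$, whence $N_i\le R_i/x_i+3^{n-1}$. ■

**Proof of proposition 3.** Assume (1). Let $r_j$ be the number of retractions of $\sigma_j$ up to and including the start of the current phase. From each chosen $S$, drop a member $i$ with greatest $r_i$.

If $i\in D\setminus C$, the set from which $i$ was dropped contains some $j\in C$ (by lemma 7). Then $j$ is a neighbor of $i$, and $r_j\le r_i\le R_i$. Since $r_j$ is greater in the next phase, each neighbor can play this role at most $R_i+1$ times. So $N_i\le R_i+\Delta(R_i+1)$. This proves (2), which implies (3).

Assume (3), with common function $f$, which may be rounded down to take natural number values. Let $m=f(0)$. I claim that each color $i$ has fewer than $P=\prod_{k=0}^m(f(k)+1)$ neighbors. Otherwise, let $Q_0$ be a set of $P$ neighbors of $i$.

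For $k=0,\dots,m$, suppose that $i$ has received $k$ marbles, while each color in $Q_k$ has taken part in $k$ rounds and received none. Split $Q_k$ into $f(k)+1$ equal groups. For one group after another, play a round whose two parts are that group and $\{i\}$, stopping when $i$ receives a marble. That must happen, for otherwise $i$ would suffer $f(k)+1$ retractions with only $k$ marbles. Let $Q_{k+1}$ be the group used in the last round. The supposition now holds for $k+1$.

The color in $Q_{m+1}$ has received no marbles and has suffered at least $m+1>f(0)$ retractions. Contradiction. ■

**Proof of proposition 4.1.** Let $x_i=1/d$, and use the charging rule with capacities

$$c_i=\theta^{\,b_i+aG_i-N_i}.$$

Put $\eta=d(1/\theta-1)>0$. A phase multiplies $c_i$ by $1/\theta=1+\eta/d$ if $i\in D\setminus C$. If $i\in C$, the multiplier is

$$\theta^{a-1}=d-(d-1)/\theta=1+\eta(1/d-1).$$

So in every case the multiplier is $1+\eta v_i$, and $\sum_ic_i$ does not increase (by lemma 8). Initially that sum is at most $1$. Hence always $c_i\le1$, so $N_i\le aG_i+b_i\le aR_i+b_i$. ■

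**Proof of proposition 4.2.** Write $u_i=\theta^{s_i/2}$, so that $0<u_i\le1$. A round with $d$ singleton parts multiplies one participant's $u_i$ by $\beta=\theta^{(a-1)/2}$ and the others' by $\alpha=\theta^{-1/2}$. The equation for $\theta$ gives $(d-1)\alpha^2+\beta^2=d$. Since $\alpha\ne\beta$ and $t^{3/2}$ is strictly convex,

$$(d-1)\alpha^3+\beta^3=d+\kappa\quad\text{for some }\kappa>0.$$

Set

$$\varepsilon=\min\Big(\frac12,\frac{\kappa}{20d}\Big),\qquad \Lambda=(d-1)\sum_{k\ge1}\frac2{(k\varepsilon)^2}.$$

Suppose that $\sum_{i\in F}\theta^{b_i}>\Lambda$ for some finite set $F$ of colors. Let $\Phi=\sum_{i\in F}(u_i^2+u_i^3)$, whose initial value $\Phi_0$ exceeds $\Lambda$. Place $i\in F$ in *cell* $k$ when $k\varepsilon\le1/u_i<(k+1)\varepsilon$. Then $k\ge1$, and $i$ contributes at most $2/(k\varepsilon)^2$ to $\Phi$.

A round among $d$ colors in the same cell $k$ does not decrease $\Phi$. For let $u$ be the least of their values. Each value is at most $u(1+1/k)$, and $1/k\le2/(k+1)<2\varepsilon u$. Since $2\varepsilon u\le1$, their contribution before the round is at most

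$$du^2(1+2\varepsilon u)^2+du^3(1+2\varepsilon u)^3\le du^2+(d+20d\varepsilon)u^3.$$

Afterwards it is at least $du^2+(d+\kappa)u^3$, which is no smaller.

Choose $L$ with $2|F|/(L\varepsilon)^2<\Phi_0-\Lambda$. Whenever $\Phi\ge\Phi_0$, the cells below $L$ contribute more than $\Lambda$, so one of them contains at least $d$ colors. Nature can therefore play arbitrarily many rounds, each among $d$ colors in a single cell below $L$.

Slacks in those cells are bounded, and a round raises a slack by at most $a-1$. So the total slack of $F$ stays bounded. But each round increases that total by $a-d>0$. Contradiction. ■

**Proof of proposition 5.** Use only the first $n$ colors. Since $M_i-dR_i$ is an integer, the $b_i$ may be rounded down to integers. Let $B=b_1+\dots+b_d$.

A *type* is a sequence $g=(g_{d+1},\dots,g_n)$ with entries in $\{0,1\}$ if $d>2$, and in $\{-1,0,1\}$ if $d=2$. A round of type $g$ has $d$ parts, and part $k$ contains color $k$. A color $j>d$ joins part $d$ if $g_j=1$, joins part $1$ if $g_j=-1$, and otherwise stays out. Slacks rise by $d-1$ in the part that receives marbles, and fall by $1$ in the other parts. Therefore, in a round of type $g$:

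(a) $s_1+\dots+s_d$ is unchanged, so $0\le s_d\le B$;

(b) $s_d$ changes by a non-zero integer $\delta$;

(c) $s_j$ changes by $g_j\delta$ for each $j>d$.

Let $Z$ be the set of slack vectors reached by finite sequences of rounds of these types. Define

$$y(s)=\sum_{j=d+1}^n3^js_j,\qquad m_g=\sum_{j=d+1}^n3^jg_j,\qquad L_g(s)=y(s)-m_gs_d.$$

Distinct types have distinct values $m_g$. On $Z$, the function $L_g$ is integer-valued and bounded below, so it attains a minimum. Let $J_g\subseteq[0,B]$ be the smallest interval containing the coordinates $s_d$ of all its minimizers. By (c), a round of type $g$ leads from a minimizer to a minimizer. So by (b), $J_g$ has length at least $1$.

Suppose that $m_g<m_h$, that $s$ minimizes $L_g$, and that $s'$ minimizes $L_h$. Adding $L_g(s)\le L_g(s')$ to $L_h(s')\le L_h(s)$ gives

$$(m_h-m_g)(s_d-s'_d)\le0.$$

So $s_d\le s'_d$. Hence the intervals $J_g$ have disjoint interiors, and $B$ is at least the number of types. That number is $2^{n-d}$ if $d>2$ and $3^{n-2}$ if $d=2$. With infinitely many questions the bound would hold for every $n$, which is impossible. ■

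**Proof of corollary 6.** For (1), apply proposition 2 with $x_i=1/\max(a,1)$. For (2), apply proposition 2 with $x_i=1/d$, together with proposition 5. For (3), apply proposition 4 with all $b_i$ equal. ■

**Lemma 7 (phases)** *Under any rule for dropping, $\tau$ is consistent and censors the reference solutions. Moreover, in each world:*

1. *every phase ends;*
2. *every set $S$ chosen in a phase meets $C$;*
3. *$M_i$ is at most the supremum of $N_i$, and if that supremum is finite, then $\tau_i$ converges to the truth.*

**Proof.** The dropping loop halts, because finitely many questions are held. Consistency and censoring then hold by construction.

The finitely many $\sigma_i$ with $i\in I_{t+1}$ converge to true answers, which do not clash. That gives (1).

If a chosen $S$ missed $C$, the reference solutions would still give the answers $A_i$ $(i\in S)$ at the start of the next phase. Answers that clash continue to clash on further data, so that phase could not start. That gives (2).

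In the span of a phase, $\tau_i$ retracts at most once, and does not retract unless $i\in C\cup D$. So $M_i\le\sup N_i$. If this is finite, $\tau_i$ eventually stops retracting. It agrees with $\sigma_i$ at the start of every phase $t\ge i$, so it eventually adopts the true answer and keeps it. ■

**Lemma 8 (charges)** *If $\sum_{i\in S}x_i\le1$ for each $S\in H$, then under the charging rule the outcome of each phase satisfies $\sum_ic_iv_i\le0$.*

**Proof.** No set is chosen twice in a phase, since one of its members is dropped. Let $y_S$ be the amount charged to each member of a chosen set $S$, and let $q_i=\sum_{S\ni i}y_S$. If $v_i>0$, then $i$ was dropped, so $c_i=q_i$. Otherwise $v_i\le0$ and $c_i\ge q_i$. Hence

$$\sum_ic_iv_i\le\sum_iq_iv_i=\sum_Sy_S\sum_{i\in S}v_i\le\sum_Sy_S\Big(\sum_{i\in S}x_i-|S\cap C|\Big).$$

Each term on the right is non-positive, because $S$ meets $C$ (by lemma 7). ■

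**Lemma 9 (rounds)** *Let $\tau$ be a consistent joint solution to the marble agenda for $H$, and let $e$ have no pending rumbles. Let $U_1,\dots,U_k$ be disjoint, non-empty, finite sets of colors such that every set formed by choosing one color from each belongs to $H$. Then nature can extend $e$ so that:*

1. *$\tau_i$ retracts during the extension, for each $i\in U_1\cup\dots\cup U_k$;*
2. *the new marbles are exactly one of each color in a single part $U_l$;*
3. *no rumble is pending at the end.*

*After any finite sequence of such rounds from the empty sequence, appending blanks yields a world in which $R_i$ is the number of marbles of color $i$ emitted and $M_i$ is at least the number of rounds in which $i$ took part.*

**Proof.** Present blanks until $\tau_i$ gives the current count for every $i$ in the parts. This happens because $e$ followed by blanks is a world. At that point, regard all these colors as unmarked.

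While at least two parts contain unmarked colors, choose one unmarked color from each such part, and present the resulting set $S\in H$ as a rumble. The current counts for $S$ now clash. By consistency, some $\tau_i$ with $i\in S$ is not giving the current count, so it has retracted during the extension. Mark just one such $i$.

Each step marks one new color, so the process stops with exactly one part $U_l$ containing unmarked colors. Every rumble presented contains a member of $U_l$. Emit one marble of each color in $U_l$. This settles all the rumbles. It also refutes the former counts for $U_l$, so consistency ensures that those answers have been retracted too. All colors in the other parts are marked. That proves (1)–(3).

The last assertion follows because the rounds occupy disjoint stretches of input and leave no rumble pending. ■
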